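# Tight Complexity Bounds for Accelerated Symmetric ADMM at Critical Extrapolation in Dimension Five and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated symmetric ADMM of Bai, Liang, Guo and Jing solves nonconvex problems with a constraint $Ax+By=b$, using extrapolation weights that tend to $1/2$. Its $\mathcal O(1/N)$ bound on the squared residuals degenerates at that value. We determine the worst-case rate, up to constant factors, for every sequence of weights in $[0,1/2]$. We assume a positive definite proximal matrix, standard rank and range conditions on $B$, a sufficiently large fixed penalty and a consistent initial multiplier. The lower bounds also require that $x$ has at least five coordinates and that the smooth term is quadratic. With the recommended weights and a bounded level set, the worst-case number of iterations to reach an $\varepsilon$-stationary point is $\Theta(\varepsilon^{-2})$, $\Theta(\varepsilon^{-3})$ or $\Theta(\varepsilon^{-4})$, according as $\ker A$ has dimension zero, one, or at least two. If $\ker A\ne\{0\}$ and the level set is not restricted, it is $\exp(\Theta(\varepsilon^{-2}))$. All subproblems in the hard instances are convex.

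**Keywords:** Nonconvex optimization, symmetric ADMM, extrapolation, lower complexity bound, snowflake embedding

**Mathematics Subject Classification:** 65Y20; 90C26; 90C60

## 1 Introduction

We study the separable problem
$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathbb R^m,\ y\in\mathbb R^n\},\tag{1}$$
in which $f$ is proper and lower semicontinuous and $\nabla g$ is $L_g$-Lipschitz. One instance is signal recovery from observations $y_{\rm obs}$ with a regularizer $f$:
$$\min\{f(x)+\tfrac12\|y-y_{\rm obs}\|^2\mid Ax-y=0\}.\tag{2}$$
Here the sensing matrix $A$ has a large kernel. Another is regularized risk minimization with the constraint $x-y=0$, where the kernel is trivial. We will see that this difference can change the order of complexity.

Without extrapolation, the alternating direction method of multipliers (ADMM) for (1) is well understood. Gonçalves et al. [7] proved an $\mathcal O(\varepsilon^{-2})$ bound for proximal ADMM, and Themelis and Patrinos [15] found tight ranges for the penalty and relaxation parameters. Inertial methods with a nonconvex proximal term were analyzed by Boţ et al. [3] and Pock and Sabach [11], and in the ADMM setting by Hien et al. [9]. These analyses keep the inertia a fixed distance below a critical value, which is $1/2$ for a plain proximal step.

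Bai et al. [2] proposed Algorithm 1.1 below. They recommend, and use in their experiments, one half of Nesterov's weights:
$$\gamma_k=\frac{\theta_{k-1}-1}{2\theta_k},\qquad \theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2,\qquad\theta_{-1}=1.\tag{3}$$
Their bound on the smallest squared $x$-step [2, Theorem 3.2] has the form $C_0/(\zeta_1(k+1))$, where $\zeta_1=(1-2\gamma_k)/2$ is treated as a constant. Under (3), however, $\zeta_1$ has order $1/k$, so the bound gives no decay. We ask what a better analysis could prove.

Let $E$ bound the initial optimality gap, and let $R\in[\sqrt E,\infty]$ bound the diameter of the initial level set. With the convention $R^0=1$, put
$$\nu=\min\{\dim\ker A,2\},\qquad S_N=\sum_{k=0}^{N-1}(1-2\gamma_k),\qquad U_N=\min\Big\{\frac E{S_N},\Big(\frac{ER^\nu}N\Big)^{\frac2{2+\nu}}\Big\}.\tag{4}$$
Under Assumptions (A1)–(A3) of Section 3, we prove that the smallest squared residual in $N$ iterations is $\mathcal O(U_N)$. If $m\ge5$ and $g$ is quadratic, we construct a function $f$ and a starting point that attain this order. This is done for every admissible choice of the matrices, parameters and weights. For the weights (3), the worst-case iteration counts as $\varepsilon\to0$ are then as follows.

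| | $\dim\ker A=0$ | $\dim\ker A=1$ | $\dim\ker A\ge2$ |
|---|---|---|---|
| $R<\infty$ | $\Theta(E\varepsilon^{-2})$ | $\Theta(ER\varepsilon^{-3})$ | $\Theta(ER^2\varepsilon^{-4})$ |
| $R=\infty$ | $\Theta(E\varepsilon^{-2})$ | $\exp(\Theta(E\varepsilon^{-2}))$ | $\exp(\Theta(E\varepsilon^{-2}))$ |

Without extrapolation every entry is $\Theta(E\varepsilon^{-2})$. We also show that each exponent in the first row is attained, up to logarithms, along a single run on a fixed problem.

Lower bounds of order $\varepsilon^{-2}$ are classical in smooth nonconvex optimization [4, 5]; see [10] for affine constraints. For convex ADMM, Poon and Liang [12] showed that inertia can fail to improve the local rate, and Chen et al. [6] gave lower bounds on KKT residuals. To our knowledge, the rates at critical inertia and their dependence on $\ker A$ are new.

Our construction borrows several ideas. Prescribing the iterates and then interpolating a function follows [5, 14]. Polygonal orbits were used for the heavy-ball method by Goujaud et al. [8]. Letting a function decrease along a fractal arc, without a corresponding gradient, goes back to Whitney [16], and we take the arc from Assouad [1].

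---

**Algorithm 1.1** (TAS-ADM [2]). Choose $w_0=(x_0,y_0,\lambda_0)$, set $x_{-1}=x_0$, and let
$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2.$$
For $k=0,1,\dots$, compute $w_{k+1}=(x_{k+1},y_{k+1},\lambda_{k+1})$ by
$$\begin{aligned}
x_{k+1}&\in\arg\min_x\big\{\mathcal L_\beta(x,y_k,\lambda_k)+\tfrac12\|x-x_k-\gamma_k(x_k-x_{k-1})\|_G^2\big\},\\
\lambda_{k+1/2}&=\lambda_k-\tau\beta(Ax_{k+1}+By_k-b),\\
x^{ad}_{k+1}&=\alpha Ax_{k+1}+(1-\alpha)(b-By_k),\\
y_{k+1}&=\arg\min_y\big\{g(y)-\langle\lambda_{k+1/2},By\rangle+\tfrac\beta2\|x^{ad}_{k+1}+By-b\|^2\big\},\\
\lambda_{k+1}&=\lambda_{k+1/2}-\beta(x^{ad}_{k+1}+By_{k+1}-b).
\end{aligned}$$

---

Section 2 collects notation and two geometric facts. Section 3 proves the upper and lower bounds. Section 4 applies them to the two models above, and Section 5 concludes.

## 2 Preliminaries

We write $\|x\|_G^2=x^{\sf T}Gx$, and $\triangle x_k=x_k-x_{k-1}$ for any sequence. The symbol $\partial$ denotes the limiting subdifferential, $B^\dagger$ the pseudoinverse of $B$, and $\sigma_B$ the least positive eigenvalue of $BB^{\sf T}$. A point $w$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\mathcal L_\beta(w))\le\varepsilon$.

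By the *data* we mean $A,B,b,g,G,\beta,\tau,\alpha$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the data and may change from line to line.

A *schedule* is any sequence $\gamma_k\in[0,1/2]$. Since $x_{-1}=x_0$, the weight $\gamma_0$ has no effect, and we set $\gamma_0=0$. Put $\delta_k=1-2\gamma_{k-1}\in[0,1]$, so that $S_N=\sum_{k=1}^N\delta_k\ge1$.

**Definition 2.1.** Let $\epsilon>0$, and let $q\ge0$ and $p\ge18$ be integers. The *lap* $(\epsilon,q,p)$ is the closed polygon in $\mathbb C$ that starts at $0$ and has the edge vectors
$$\underbrace{\epsilon,\dots,\epsilon}_{q\text{ straight edges}},\quad \underbrace{\epsilon e^{\mathrm i\pi/p},\ \epsilon e^{2\mathrm i\pi/p},\dots,\ \epsilon e^{\mathrm i\pi}}_{p\text{ turning edges}},$$
followed by their negatives in the same order.

**Lemma 2.1** (Assouad [1]; see also [13]). *There is an absolute constant $C$ such that every compact interval admits a map $W$ into $\mathbb R^3$ with*
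$$|t-t'|\le\|W(t)-W(t')\|^2\le C|t-t'|.$$

The statement for a general interval follows from that for $[0,1]$ by scaling.

**Lemma 2.2.** *Two vertices of a lap at distance less than $6\epsilon$ are joined by an arc of fewer than 12 edges.*

**Proof.** The shorter arc has at most $q+p$ edges. Their directions turn monotonically, in increments of $0$ or $\pi/p$, through a total angle of at most $\pi$. Project them onto the bisector of this angle. All projections are nonnegative, and an edge within angle $\pi/3$ of the bisector contributes at least $\epsilon/2$. Either all edges of the arc are of this kind, or at least $\lfloor2p/3\rfloor\ge12$ of them are. So an arc of 12 or more edges has endpoints at least $6\epsilon$ apart. ∎

## 3 Theoretical Results

Let $s=\tau+\alpha$ and $L=L_g/\sigma_B$. Define the reduced objective and the squared residual by
$$\Phi(x)=f(x)+g(B^\dagger(b-Ax)),\qquad \mathrm{Res}_k=\|\triangle w_k\|^2+\operatorname{dist}(0,\partial\mathcal L_\beta(w_k))^2.$$
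For $0<E<\infty$ and $\sqrt E\le R\le\infty$, we use the following assumptions.

- **(A1)** $B$ has full column rank, $\operatorname{Im}B\supset\{b\}\cup\operatorname{Im}A$, and $G\succ0$.
- **(A2)** $0<s<2$ and $\beta>2L/(2-s)$.
- **(A3)** $B^{\sf T}\lambda_0=\nabla g(y_0)$, $\mathcal L_\beta(w_0)-\inf\Phi\le E$, and the set $\{\Phi\le\mathcal L_\beta(w_0)\}$ has diameter at most $R$ in $\|\cdot\|_G$.

The range (A2) comes from [15]. It contains the range $0<s<1$, $\beta>L/\sqrt{1-s}$ of [2].

Replacing $x$ by $G^{1/2}x$ preserves $\nu$, $E$ and $R$, and changes residuals by bounded factors. **In all proofs we therefore take $G=I$.** The component of $\lambda_k$ orthogonal to $\operatorname{Im}B$ is constant and plays no role, so we take it to be zero. Let $P$ be the orthogonal projection onto $(\ker A)^\perp$, and put
$$v_k=\triangle x_k,\qquad u_k=b-By_k,\qquad r_k=Ax_k-u_{k-1},\qquad h(u)=g(B^\dagger(b-u))\quad(u\in\operatorname{Im}B).$$

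The gradient of $h$ is $L$-Lipschitz. The last two updates of the algorithm give $B^{\sf T}\lambda_k=\nabla g(y_k)$, that is, $\lambda_k=-\nabla h(u_k)$. Under (A3) this also holds for $k=0$. Adding the two multiplier updates, we obtain
$$s\beta r_k=\beta\triangle u_k-\triangle\lambda_k,\qquad\|\triangle\lambda_k\|\le L\|\triangle u_k\|.\tag{5}$$
Moreover, since $\beta>L$,
$$\mathcal L_\beta(x,y_k,\lambda_k)=f(x)+h(u_k)+\langle\nabla h(u_k),Ax-u_k\rangle+\tfrac\beta2\|Ax-u_k\|^2\ge\Phi(x).\tag{6}$$
In particular the $x$-subproblems have solutions. The $y$-subproblems are strongly convex.

**Lemma 3.1.** *Assume (A1)–(A3), and let $D_k=\|v_k-v_{k-1}\|^2+\|Pv_k\|^2+\|\triangle u_k\|^2$. For every schedule, all $x_k$ lie in $\{\Phi\le\mathcal L_\beta(w_0)\}$, and*
$$\sum_{k\ge1}\big(\delta_k\|v_k\|^2+D_k\big)\le CE,\qquad \mathrm{Res}_k\le C\big(\|v_k\|^2+D_k\big).\tag{7}$$

**Proof.** Comparing $x_k$ with $x_{k-1}$ in the $x$-subproblem gives
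$$\mathcal L_\beta(w_{k-1})-\mathcal L_\beta(x_k,y_{k-1},\lambda_{k-1})\ge\tfrac12\|v_k\|^2-\gamma_{k-1}\langle v_k,v_{k-1}\rangle.$$
By (5) and (6),
$$\begin{aligned}
\mathcal L_\beta(x_k,y_{k-1},\lambda_{k-1})-\mathcal L_\beta(w_k)
&=h(u_{k-1})-h(u_k)+\langle\nabla h(u_k),\triangle u_k\rangle\\
&\quad+\frac{\beta^2\|\triangle u_k\|^2-\|\triangle\lambda_k\|^2}{s\beta}-\frac\beta2\|\triangle u_k\|^2\\
&\ge(\beta+L)\Big(\frac{\beta-L}{s\beta}-\frac12\Big)\|\triangle u_k\|^2.
\end{aligned}$$
The last coefficient is positive by (A2). Thus $\mathcal E_k=\mathcal L_\beta(w_k)+\frac14\|v_k\|^2$ satisfies
$$\mathcal E_{k-1}-\mathcal E_k\ge\frac{\delta_k}8\|v_k+v_{k-1}\|^2+\frac{2-\delta_k}8\|v_k-v_{k-1}\|^2+c\|\triangle u_k\|^2.\tag{8}$$
Hence $\Phi(x_k)\le\mathcal E_k\le\mathcal E_0=\mathcal L_\beta(w_0)$, and the right sides of (8) sum to at most $E$.

The first two terms on the right of (8) add up to at least $\delta_k\|v_k\|^2/4$. Also $\|Pv_k\|\le C\|Av_k\|$, and for $k\ge2$ we have $Av_k=r_k-r_{k-1}+\triangle u_{k-1}$. Together with $\|r_k\|\le C\|\triangle u_k\|$ and $v_1=v_1-v_0$, this proves the first bound in (7).

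For the second, the optimality conditions show that $\partial\mathcal L_\beta(w_k)$ contains
$$\big(\gamma_{k-1}v_{k-1}-v_k-A^{\sf T}(\triangle\lambda_k+\beta\triangle u_k),\ \ \beta B^{\sf T}(r_k-\triangle u_k),\ \ \triangle u_k-r_k\big).$$
Now use (5) and $\|\triangle y_k\|\le C\|\triangle u_k\|$. ∎

**Theorem 3.1.** *Under (A1)–(A3), for every schedule and every $N\ge1$,*
$$\min_{1\le k\le N}\mathrm{Res}_k\le CU_N.$$
*If $R<\infty$, then also $\mathrm{Res}_k\to0$.*

**Proof.** Let $\varepsilon^2=\min_{1\le k\le N}(\|v_k\|^2+D_k)$, which we may assume positive. By (7), it suffices to show $\varepsilon^2\le CU_N$. The first bound in (7) gives $\varepsilon^2S_N\le CE$. If $\nu=0$, then $\|v_k\|^2\le D_k$, so $N\varepsilon^2\le CE$. It remains to treat $\nu\ge1$ with $R<\infty$.

Let $\nu=1$, and let $\varrho_k$ be the coordinate of $v_k$ along $\ker A$. Call $k\le N$ *good* if $D_k\le\varepsilon^2/4$. At most $CE/\varepsilon^2$ indices are not good. For a good index,
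$$\varrho_k^2\ge\varepsilon^2-2D_k\ge\varepsilon^2/2,\qquad|\varrho_k-\varrho_{k-1}|\le\varepsilon/2.$$
So $\varrho_k$ keeps its sign along a run of good indices, and the run has length at most $\sqrt2R/\varepsilon$. Since $\varepsilon^2\le CE\le CR^2$,
$$N\le(CE/\varepsilon^2+1)(\sqrt2R/\varepsilon+1)\le CER/\varepsilon^3.$$

Let $\nu=2$. Summation by parts, with $v_0=0$, gives
$$\sum_{k=1}^N\|v_k\|^2=\sum_{k=1}^N\langle v_k-v_{k-1},x_N-x_{k-1}\rangle\le CR\sqrt{NE}.$$
Since $\sum_kD_k\le CE\le CR\sqrt{NE}$, we obtain $\varepsilon^2\le C(ER^2/N)^{1/2}$.

Finally, $D_k\to0$ implies $x_{k+j}-x_k-jv_k\to0$ for each fixed $j$. Thus $\limsup_k\|v_k\|\le R/j$ for all $j\ge1$, which proves the last assertion. ∎

By (7), the method loses energy in three ways: through $\delta_k$, by changing velocity, and by moving out of $\ker A$. We next construct runs whose loss is at most a constant times these three terms.

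Let $m\ge5$. Fix a two-dimensional subspace $Z\subset\mathbb R^m$ and identify it isometrically with $\mathbb C$. We take $Z\subset\ker A$ if $\nu=2$, and we take the real axis to be $\ker A$ if $\nu=1$.

Given an integer $p_0\ge18$, a *stage* consists of consecutive copies of one lap with $p\ge p_0$. A *track* is a concatenation of stages in which the edge length is divided by $1+1/p_0$ from each stage to the next. It has $N\le\infty$ edges, and its last stage, if any, may be cut off at any edge.

Denote the vertices of a track by $z_0=0,z_1,\dots$, and put $a_k=\triangle z_k$, $a_0=a_1$ and $\epsilon_k=\|a_k\|$. An index $k\ge1$ belongs to the stage containing the edge $a_k$. By construction,
$$\|a_k-a_{k-1}\|\le5\epsilon_k/p_0.$$
Let $\iota_k=1$ if $k$ is the first or last index of its stage, and $\iota_k=0$ otherwise. The *cost* of the track is $\Gamma=\sum_{k=1}^N\kappa_k$, where
$$\kappa_k=\delta_k\epsilon_k^2+\|a_k-a_{k-1}\|^2+\|Pa_k\|^2+\iota_k\epsilon_k^2\le4\epsilon_k^2.\tag{9}$$

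The following lemma is the main step.

**Lemma 3.2.** *Assume (A1) and (A2), let $m\ge5$, and let $g$ be quadratic. There is an integer $p_0$, depending only on the data, with the following property. For every schedule and every track with $\Gamma<\infty$ and $\rho=\sup_k\|z_k\|<\infty$, there are a finite, coercive, weakly convex $f$ and a point $w_0$ such that:*

1. *(A3) holds with $E=C\Gamma$ and $R=C(\rho+\sqrt\Gamma)$;*
2. *all subproblems are convex, and those of the first $N$ iterations have unique solutions;*
3. *$\|\triangle x_k\|\ge c\epsilon_k$ and $\operatorname{dist}(0,\partial\mathcal L_\beta(w_k))\ge c\epsilon_k$ for $1\le k\le N$.*

*If $N<\infty$, then $f$ is a maximum of finitely many polynomials.*

**Proof.** We use a small number $\omega\in(0,1/2]$ and a large number $H$. After them we choose large integers $K$, $\Lambda\ge K$ and $p_0\ge\Lambda/\omega$, in that order. All five depend only on the data. **In Steps 1–4, the constants $C$ and those in $\mathcal O(\cdot)$ do not depend on these five parameters.** Increments with index $0$ occur there only with the factor $\gamma_0=0$.

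**(Step 1) Separating the laps.** The track revisits its vertices, whereas the objective must decrease. We therefore add a slow transverse motion that records the cost spent so far. For all $k\ge1$ put
$$\ell_k=\sup_{1\le i\le N}e^{-|k-i|/\Lambda}\kappa_i>0,\qquad t_k=\ell_1+\dots+\ell_k,\qquad t_0=0.$$
Both $\ell_k$ and $\epsilon_k^2$ change by a factor of at most $e^{1/\Lambda}$ per step, the latter because $p_0\ge2\Lambda$. Hence
$$\kappa_k\le\ell_k\le4\epsilon_k^2\ \ (k\le N),\qquad t_\infty\le(2\Lambda+1)\Gamma,\qquad|t_j-t_k|\ge\ell_k/e\ \ (j\ne k).\tag{10}$$

Since $\dim Z^\perp\ge3$, Lemma 2.1 provides a map $W:[0,t_\infty]\to Z^\perp$. Define
$$\psi_k=\frac{\sqrt H}K\sum_{i=0}^{K-1}W(t_{k+i}),\qquad x_k=z_k+\psi_k,$$
with $W$ translated so that $\psi_0=0$. These $x_k$ will be the iterates. We have $\triangle\psi_k=\frac{\sqrt H}K(W(t_{k+K-1})-W(t_{k-1}))$. So, for $K$ large,
$$\|\triangle\psi_k\|^2\le CH\ell_k/K\le\omega^2\ell_k.\tag{11}$$

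Also $\|\psi_k/\sqrt H-W(t_k)\|^2\le CK\ell_{k+1}$. If $|j-k|\ge\Lambda$, then $|t_j-t_k|\ge\Lambda\max\{\ell_{j+1},\ell_{k+1}\}/e$. For $\Lambda/K$ large, Lemma 2.1 and the triangle inequality therefore give
$$\|\psi_j-\psi_k\|^2\ge\tfrac H4|t_j-t_k|\qquad(|j-k|\ge\Lambda).\tag{12}$$

By (9)–(11) and $p_0\ge\Lambda/\omega$, the velocities $v_k=a_k+\triangle\psi_k$ satisfy
$$\begin{gathered}\|v_i-a_k\|\le C\omega\epsilon_k\quad(|i-k|\le\Lambda+2),\qquad\|Pv_k\|\le2\sqrt{\ell_k},\\ \|v_k-v_{k-1}\|\le C\min\{\omega\epsilon_k,\sqrt{\ell_k}\}\quad(k\ge2).\end{gathered}\tag{13}$$

**(Step 2) The second block.** Let $Q$ be the constant Hessian of $h$ on $\operatorname{Im}B$, and put
$$T=I-s\beta(\beta I+Q)^{-1},\qquad M=A^{\sf T}(\beta I-Q)(I-T)^{-1}A=\frac{A^{\sf T}(\beta^2I-Q^2)A}{s\beta}\succeq0.$$
Assumption (A2) gives $\|T\|<1$. The update (5) now reads $\triangle u_k=(I-T)r_k$. Define $u_k$ by this recursion, starting from $u_0=Ax_1-(I-T)^{-1}Av_1$. Set $y_k=B^\dagger(b-u_k)$ and $\lambda_k=-\nabla h(u_k)$.

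For $k\ge2$ we have $r_k=Tr_{k-1}+Av_k$. Thus $\bar r_k=r_k-(I-T)^{-1}Av_k$ satisfies
$$\bar r_1=0,\qquad\bar r_k=T\bar r_{k-1}-T(I-T)^{-1}A(v_k-v_{k-1}).$$
Take $\Lambda$ so large that $\|T\|e^{1/(2\Lambda)}\le(1+\|T\|)/2$, and put $\chi_k=A^{\sf T}(\beta I-Q)r_k$. Summing a geometric series, and using (13) and $M=MP$, we obtain
$$\|\chi_k-Mv_k\|\le C\min\{\omega\epsilon_k,\sqrt{\ell_k}\},\qquad\|\chi_k\|\le C\sqrt{\ell_k},\qquad\chi_k=P\chi_k.\tag{14}$$

By (6), the subproblem that should produce $x_k$ is to minimize
$$\Phi(x)+\tfrac12\|Ax-u_{k-1}\|^2_{\beta I-Q}+\tfrac12\|x-x_{k-1}-\gamma_{k-1}v_{k-1}\|^2.\tag{15}$$
We therefore want the gradient of $\Phi$ at $x_k$ to be
$$\eta_k=-v_k+\gamma_{k-1}v_{k-1}-\chi_k.$$
For $0\le j\le N$ and $1\le k\le N$, write
$$\mathcal I_{j,k}=\Phi_j-\Phi_k-\langle\eta_k,x_j-x_k\rangle+\tfrac12\|x_j-x_k\|^2.$$
The numbers $\Phi_k$ are defined recursively by $\Phi_0=0$ and $\mathcal I_{k-1,k}=\ell_k/32$. The next two steps prove the interpolation inequalities
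$$\mathcal I_{j,k}\ge|t_j-t_k|/32.\tag{16}$$

**(Step 3) Pairs with $|j-k|\le\Lambda$.** Put $\xi_k=x_k+\eta_k$. For $i\ge2$,
$$\triangle\xi_i=(1+\gamma_{i-1})v_{i-1}-\gamma_{i-2}v_{i-2}-\triangle\chi_i.$$
If $|i-k|\le\Lambda$ and $\omega$ is small, then (13) and (14) give
$$\langle\triangle\xi_i,v_k\rangle=(1+\gamma_{i-1}-\gamma_{i-2})\epsilon_k^2+\mathcal O(\omega\epsilon_k^2)\ge\epsilon_k^2/4\ge\ell_k/16.\tag{17}$$
With $\Psi_k=\Phi_k+\frac12\|x_k\|^2$, we have $\mathcal I_{j,k}=\Psi_j-\Psi_k-\langle\xi_k,x_j-x_k\rangle$ and $\triangle\Psi_i=\langle\xi_i,v_i\rangle-\ell_i/32$. Consequently
$$\mathcal I_{j,k}=\begin{cases}\sum_{i=k+1}^j\big(\langle\xi_i-\xi_k,v_i\rangle-\ell_i/32\big),&j>k,\\[3pt] \sum_{i=j+1}^k\big(\langle\xi_k-\xi_i,v_i\rangle+\ell_i/32\big),&j<k.\end{cases}$$
By (17), each summand is at least $\ell_i/32$. This proves (16) for these pairs.

**(Step 4) Pairs with $|j-k|>\Lambda$.** We first bound the change in the values. By definition,
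$$\Phi_{i-1}-\Phi_i=\ell_i/32+\tfrac12\|v_i\|^2-\gamma_{i-1}\langle v_i,v_{i-1}\rangle+\langle\chi_i,Pv_i\rangle.$$
The last term and the $Z^\perp$-parts of the two middle terms are $\mathcal O(\ell_i)$, by (11), (13) and (14). If $i$ does not begin a stage, the $Z$-parts add up to
$$\tfrac12\epsilon_i^2-\gamma_{i-1}\langle a_i,a_{i-1}\rangle=\tfrac12\delta_i\epsilon_i^2+\tfrac12\gamma_{i-1}\|a_i-a_{i-1}\|^2=\mathcal O(\ell_i).$$
If $i$ begins a stage, they are $\mathcal O(\epsilon_i^2)=\mathcal O(\ell_i)$. Hence
$$|\Phi_j-\Phi_k|\le C|t_j-t_k|\quad\text{for all }j,k.\tag{18}$$

Let $\zeta=z_j-z_k$. By orthogonality, $\mathcal I_{j,k}=\Phi_j-\Phi_k+X+Y$, where
$$\begin{aligned}X&=\langle a_k-\gamma_{k-1}a_{k-1}+\chi_k,\zeta\rangle+\tfrac12\|\zeta\|^2,\\ Y&=\langle\triangle\psi_k-\gamma_{k-1}\triangle\psi_{k-1}+\chi_k,\psi_j-\psi_k\rangle+\tfrac12\|\psi_j-\psi_k\|^2.\end{aligned}$$
Young's inequality, (10)–(12) and (14) give
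$$Y\ge\tfrac14\|\psi_j-\psi_k\|^2-C\ell_k\ge(H/16-C)|t_j-t_k|.$$
We claim that $X\ge-C|t_j-t_k|$. There are three cases.

(a) Suppose that $j$ is outside the stage of $k$, or that $k$ is within 12 indices of an end of its stage. The terms $\iota_i\epsilon_i^2$ in (9), together with (10), give $\epsilon_k^2\le C|t_j-t_k|$. Completing the square gives $X\ge-C\epsilon_k^2$, as required.

(b) Suppose that (a) fails and $\|\zeta\|\ge6\epsilon_k$. Then $\|a_k-\gamma_{k-1}a_{k-1}\|\le\|\zeta\|/4$, so
$$X\ge\tfrac14\|\zeta\|^2-\|\chi_k\|\|\zeta\|\ge-\|\chi_k\|^2\ge-C\ell_k.$$

(c) Suppose that (a) fails and $\|\zeta\|<6\epsilon_k$. By Lemma 2.2, $z_j=z_{k+d}$ for an integer $d$ with $|d|<12$. For indices $i,i'$ within 12 of $k$,
$$\langle a_i,a_{i'}\rangle=\epsilon_k^2-\tfrac12\|a_i-a_{i'}\|^2=\epsilon_k^2+\mathcal O(\ell_k),\qquad\langle\chi_k,a_i\rangle=\langle\chi_k,Pa_i\rangle=\mathcal O(\ell_k).$$
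Expanding $\zeta$ into $|d|$ edges, we find
$$X=\tfrac12\epsilon_k^2\,d(d+1)+\tfrac12\delta_k\epsilon_k^2\,d+\mathcal O(\ell_k)\ge-C\ell_k,$$
because $d(d+1)\ge0$ for every integer $d$. This is where the critical weight $1/2$ enters.

In cases (b) and (c), the claim follows from (10). Therefore $\mathcal I_{j,k}\ge(H/16-C)|t_j-t_k|$, and (16) holds for $H$ large.

**(Step 5) The function.** The five parameters are now fixed. Put $\bar\rho=\sup_k\|x_k\|\le\rho+C\sqrt\Gamma$. By (10), (18) and $\|Ax_0-u_0\|^2\le C\epsilon_1^2\le C\Gamma$, there is a constant $C_1$, depending only on the data, such that
$$|\Phi_k|<C_1\Gamma\quad\text{for all }k,\qquad\tfrac12\|Ax_0-u_0\|^2_{\beta I-Q}\le C_1\Gamma.$$
Define
$$\varphi_k(x)=\Phi_k+\langle\eta_k,x-x_k\rangle-\tfrac{1-\mu_k}2\|x-x_k\|^2,\qquad\varphi_*(x)=C_1\Gamma\big(\|x\|^4/\bar\rho^4-2\big).$$
By (10), (16) and $\bar\rho<\infty$, we can choose each $\mu_k\in(0,1)$ so small that
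$$\varphi_k(x_j)\le\Phi_j-|t_j-t_k|/64\qquad(0\le j\le N).$$
Set
$$\Phi=\max\Big\{\varphi_*,\ \sup_{1\le k\le N}\varphi_k\Big\},\qquad f(x)=\Phi(x)-h(Ax).$$
Then $\Phi+\frac12\|\cdot\|^2$ is finite and convex. So $f$ is weakly convex, and every $x$-subproblem is convex. The quartic term makes $f$ coercive.

We have $\Phi(x_0)\le0$, so $\mathcal L_\beta(w_0)\le C_1\Gamma$. Also $\inf\Phi\ge-2C_1\Gamma$, and the level set in (A3) lies in $\{\|x\|^4\le3\bar\rho^4\}$. This proves assertion 1.

Fix $j\ge1$. We have $\varphi_*(x_j)<\Phi_j$, and $\varphi_k(x_j)\le\Phi_j-\ell_j/(64e)$ for all $k\ne j$. The $\varphi_k$ are uniformly Lipschitz on bounded sets, so $\Phi=\varphi_j$ near $x_j$.

Replacing $\Phi$ by $\varphi_k$ in (15) gives a strongly convex minorant. It agrees with (15) at $x_k$ and has zero gradient there. So $x_k$ is the unique minimizer of (15). By induction the algorithm generates the prescribed points $w_k$, which proves assertion 2.

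Finally, $\epsilon_k\le\|v_k\|\le2\epsilon_k$. For small $\omega$, (13), (14) and $M\succeq0$ give $-\langle\eta_k,v_k\rangle\ge\epsilon_k^2/4$, so $\|\eta_k\|\ge\epsilon_k/8$. The function $\mathcal L_\beta$ is smooth near $w_k$, and
$$\eta_k=\nabla_x\mathcal L_\beta(w_k)+A^{\sf T}(\beta I-Q)\nabla_\lambda\mathcal L_\beta(w_k).$$
This proves assertion 3. ∎

It remains to choose tracks of small cost. For an integer $J\ge1$, the *standard lap* of size $(\epsilon,J)$ has
$$(q,p)=(0,p_0),\quad(J,p_0),\quad(0,Jp_0)\qquad\text{for }\nu=0,\ 1,\ 2,\text{ respectively}.$$
It has at most $CJ$ edges and stays within distance $CJ\epsilon$ of the origin. A stage of $N'$ edges built from it satisfies
$$\sum_{k\text{ in the stage}}(\kappa_k-\delta_k\epsilon^2)\le C\epsilon^2(1+N'J^{-\nu}).\tag{19}$$
Indeed, the two end indices contribute at most $8\epsilon^2$. For the other indices:

- If $\nu=0$, we use (9).
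- If $\nu=1$, the straight edges contribute nothing, and there are at most $N'p_0/J$ turning edges.
- If $\nu=2$, then $Pa_k=0$ and $\|a_k-a_{k-1}\|\le\epsilon/J$.

**Theorem 3.2.** *Assume (A1) and (A2), let $m\ge5$, and let $g$ be quadratic. Take any schedule, $N\ge1$, $E>0$ and $R\in[\sqrt E,\infty]$. There are a finite, coercive, weakly convex, semialgebraic $f$ and a point $w_0$ satisfying (A3) such that*
$$\min\big\{\|\triangle x_k\|^2,\ \operatorname{dist}(0,\partial\mathcal L_\beta(w_k))^2\big\}\ge cU_N\qquad(1\le k\le N).$$
*The subproblems of these $N$ iterations are convex and have unique solutions.*

**Proof.** If $R=\infty$, replace it by a finite number so large that $U_N$ is unchanged. Take one stage of $N$ edges built from the standard lap with
$$\epsilon=\vartheta\sqrt{U_N},\qquad J=\lceil R/\sqrt{U_N}\rceil,$$
where $\vartheta>0$. Since $U_N\le E\le R^2$, we have $\rho\le CJ\epsilon\le C\vartheta R$. By (19) and (4),
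$$\Gamma\le C\vartheta^2\big(U_NS_N+NU_N^{1+\nu/2}R^{-\nu}\big)\le C\vartheta^2E.$$
For $\vartheta$ small, depending only on the data, Lemma 3.2 gives the result. ∎

The function in Theorem 3.2 depends on $N$. At the price of a logarithm, one function serves for all iterations.

**Theorem 3.3.** *Assume (A1) and (A2), let $m\ge5$, and let $g$ be quadratic. Suppose that $S_N=\mathcal O(\log(N+1))$. There are a finite, coercive, weakly convex $f$ and a point $w_0$, satisfying (A3) with finite $E$ and $R$, such that*
$$\min\big\{\|\triangle x_k\|^2,\ \operatorname{dist}(0,\partial\mathcal L_\beta(w_k))^2\big\}\ge c\big(k\log^2(k+1)\big)^{-\frac2{2+\nu}}\qquad\text{for all }k\ge1.$$
*Here $c$ may also depend on the schedule. All subproblems are convex and have unique solutions.*

**Proof.** In this proof the constants may depend on the schedule. For $i\ge1$, let $\bar\epsilon_i=(1+1/p_0)^{-i}$. Build stage $i$ from the standard lap of size $(\bar\epsilon_i,\lceil1/\bar\epsilon_i\rceil)$, using the fewest complete laps that give at least $\bar\epsilon_i^{-2-\nu}i^{-2}$ edges. Its number of edges $N_i$ satisfies
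$$\bar\epsilon_i^{-2-\nu}i^{-2}\le N_i\le\bar\epsilon_i^{-2-\nu}i^{-2}+C/\bar\epsilon_i.$$
The track is bounded, and $S_{N_1+\dots+N_i}\le Ci$. By (19), stage $i$ costs at most $C(i\bar\epsilon_i^2+i^{-2}+\bar\epsilon_i)$. These costs are summable, so Lemma 3.2 applies.

If $k$ lies in stage $i\ge2$, then $k>N_{i-1}\ge c\bar\epsilon_i^{-2-\nu}i^{-2}$. Hence $i\le C\log(k+1)$, and then
$$\epsilon_k^{2+\nu}\ge\frac c{k\log^2(k+1)}.$$
Decreasing $c$ covers the first stage. ∎

**Remark 3.1.** For the weights (3) we have $\frac12\le\theta_k-\theta_{k-1}\le1$. So $1-2\gamma_k=(1+\theta_k-\theta_{k-1})/\theta_k$ has order $1/(k+1)$, and $S_N$ has order $\log(N+1)$. Theorems 3.1 and 3.2 then give the table in Section 1, and Theorem 3.3 applies.

More generally, in the setting of Theorem 3.2 with $E$ and $R$ fixed, a uniform $\mathcal O(1/N)$ bound holds if and only if
$$\ker A=\{0\}\qquad\text{or}\qquad\limsup_{N\to\infty}\frac1N\sum_{k<N}\gamma_k<\frac12.$$
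Thus capping (3) below $1/2$, or restarting the weights with a fixed period, restores that rate.

## 4 Applications in Signal Processing

Consider first the recovery model (2) with the configuration tested in [2]:
$$A\in\mathbb R^{1024\times3072},\qquad(\tau,\alpha)=(0.65,0.32),\qquad G=1.01\beta\|A^{\sf T}A\|I-\beta A^{\sf T}A.$$
Use the weights (3) and any fixed penalty $\beta>1/\sqrt{0.03}$, as the theory of [2] requires. Here $\nu=2$. For every nonzero sensing matrix of this size and every observation vector, Theorem 3.3 gives a coercive regularizer and a starting point for which
$$\|\triangle x_k\|_G^2\ge\frac c{\sqrt k\,\log(k+1)}\qquad\text{for all }k\ge1.$$
Since $f$ is bounded below and $g-\frac12\|\nabla g\|^2=0$, this instance satisfies all three assumptions of [2].

Under (3), therefore, the $x$-estimate of [2, Theorem 3.2] fails for every constant $\zeta_1>0$, even one that depends on the problem. The $\mathcal O(1/N)$ estimates for the smallest $\|\triangle y_k\|^2$ and $\|\triangle\lambda_k\|^2$ do survive, by (7). They do not certify stationarity at that rate.

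The risk minimization model behaves differently. There $A=I$, so under (A1)–(A3) Theorem 3.1 gives the rate $\mathcal O(E/N)$ for every schedule, including constant weight $1/2$. No bound on the level set is needed. The same holds for signal recovery if one uses the constraint $x=y$ and moves the sensing matrix into $g$, at the cost of a linear solve in the $y$-step.

## 5 Concluding remarks

Under (A1)–(A3), the smallest squared residual of accelerated symmetric ADMM in $N$ iterations is $\mathcal O(U_N)$ for every schedule in $[0,1/2]$. For $m\ge5$ and quadratic $g$, no analysis can improve this by more than a constant factor. In that setting the halved Nesterov weights worsen the order of complexity exactly when $A$ has a nontrivial kernel.

The lower bounds concern the worst case over $f$ and the starting point. They do not assert slow convergence for a particular penalty such as $\ell_{1/2}$. We have not determined the rates for $m\le4$, where there is no room for the transverse curve used in Lemma 3.2.
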